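# The Precision Threshold of Arithmetic Coding Based Distribution Matchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution matchers (DMs) turn uniform bits into blocks of $n$ symbols that imitate a memoryless source. Long DMs are usually built from arithmetic coding (AC) with $w$ precision bits. The known guarantees for error-free designs give a loss of order $n2^{-w}$ at best, and hence call for at least about $\log_2 n$ bits. We show that the correct number is half of this. For every fixed non-uniform target, a simple one-to-one AC based DM has divergence within $O(1+n4^{-w})$ of the best DM of unlimited precision. Conversely, unless all target probabilities are powers of two, every one-to-one AC based DM loses at least $n4^{-w-o(w)}-O(1)$, whatever its model and rounding rule. For the remaining non-uniform targets, the least divergence has order $\log n+\sqrt n\,2^{-w}$ for large $n$ and $w$. Thus every non-uniform target has its precision threshold at $w=(\frac12+o(1))\log_2 n$.

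## I. Introduction

A distribution matcher (DM) is a one-to-one map from $k$ uniform bits to $n$ symbols. Its quality is the Kullback–Leibler divergence between its output and $n$ independent samples from a target distribution $P$. DMs supply the non-uniform channel inputs in probabilistic amplitude shaping [2]. For a non-uniform target, the smallest possible divergence grows as $\frac12\log n$ [5], [6]. It is attained by shell mapping [8], and the related sphere shapers use tables that grow with $n$ [9], [10]. Long blocks are therefore usually handled by arithmetic coding based DMs (AC-DMs). Examples are the constant-composition DM (CCDM) [3], [4], whose divergence grows as $\frac{m-1}{2}\log n$ on $m$ letters [7], and the energy-based methods of [11].

An implementation keeps only $w+1$ significant bits of each interval width. Pikus, Xu, and Kramer [1] showed how to keep an AC-DM one-to-one in this case. They bound the worst-case accumulation of rounding errors and shorten the input accordingly. Their rate-loss term for the CCDM is at least $n\log_2(1+2^{-w})$ bits, and they require $2^w\ge n$. Bounded-precision sphere shaping [9] also has a guarantee of order $n2^{-w}$. Log-CCDM [12] uses registers of more than $\log_2 n$ bits, and Ryabko's recent coder for general constrained sets [13] uses about $2\log_2 n$ bits. These results are sufficient conditions for particular designs. They leave open how much precision distribution matching itself needs.

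In this work, we determine the threshold for AC-DMs and every non-uniform target.

- A feedback model, which is an affine function of the ratio of remaining bits to remaining symbols, achieves divergence $\frac12\ln n+O(1+n4^{-w})$ with no decoding errors (Theorem 1).
- With $\frac12\log_2 n+O(\log\log n)$ bits, there are AC-DMs whose gap to the optimal DM tends to zero (Theorem 2).
- If the target is not dyadic, no model or rounding rule improves the exponent in $4^{-w}$ (Theorem 3). This converse also applies to the schemes of [9], [12].
- Dyadic targets obey a square-root law and have the same threshold (Theorem 4).

It is well known that quantizing a distribution costs only a second-order term on average, in variable-length AC [14] and in distribution synthesis [15]. The difficulty for a DM is that every input must fit into exactly $n$ symbols. Our first construction uses feedback rate control, followed by a switch to unshaped symbols as in Cho's framing method [16]. Diophantine approximation has been used for related precision and memory questions by Reznik [17] and by Draper and Saad [18]. Our converse combines the classical pigeonhole argument of Thue and Pisot (see [19]) with a 2-adic descent.

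Secs. II and III define the problem. Sec. IV gives the constructions and Sec. V the lower bounds. Sec. VI derives the threshold and two further consequences. The longer proofs are in the appendices.

Sequences are bold, $l(\mathbf s)$ is the length of $\mathbf s$, and $\mathbf{sv}$ is a concatenation. Entropy and divergence are in nats. We write $\delta=2^{-w}$, and $\|x\|$ is the distance from $x$ to the nearest integer. The positive constants $c,C$ may change from line to line. They depend only on $P$, as do $n_0$, $w_0$ and the constants in $O(\cdot)$.

## II. Distribution Matching

Throughout, $P=(p_a)$ is a fixed **non-uniform** distribution on $\mathcal A=\{a_1,\dots,a_m\}$ with all $p_a>0$. It is *dyadic* if every $p_a$ is an integer power of two. Write $P(\mathbf v)=\prod_i p_{v_i}$, and call $\iota(\mathbf v)=-\ln P(\mathbf v)$ the *cost* of $\mathbf v$. Under $P$, the cost of a letter has mean $H$, variance $\sigma^2>0$ and extreme values $\iota_{\min},\iota_{\max}$. We have $\iota_{\min}<H<\ln m$. At most $e^z$ words of a given length have cost at most $z$.

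The output of a DM is uniform on its codebook $\mathcal C\subseteq\mathcal A^n$, so its divergence from $P^n$ is
$$D(\mathcal C)=\frac1{|\mathcal C|}\sum_{\mathbf c\in\mathcal C}\iota(\mathbf c)-\ln|\mathcal C|. \tag{1}$$
Let $D^*(n,k)$ be the minimum over codebooks of size $2^k$. It is attained by the $2^k$ cheapest words. Put $D^*(n)=\min_kD^*(n,k)$.

For a prefix $\mathbf s$, let $\mathcal C_{\mathbf s}=\{\mathbf v:\mathbf{sv}\in\mathcal C\}$, and call $N(\mathbf s)=|\mathcal C_{\mathbf s}|$ the *count* of $\mathbf s$. The branching probabilities are $q(a|\mathbf s)=N(\mathbf sa)/N(\mathbf s)$. The chain rule reads
$$D(\mathcal C_{\mathbf s})=\mathbb D(q(\cdot|\mathbf s)\|P)+\sum_a q(a|\mathbf s)D(\mathcal C_{\mathbf sa}). \tag{2}$$

We need the lower bound of [5], [6] in the following form.

**Lemma 1 (Unlimited precision).** Every nonempty $\mathcal C\subseteq\mathcal A^n$ has $D(\mathcal C)\ge\frac12\ln n-C$.

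*Proof.* The Berry–Esseen theorem gives
$$P^n(z-1<\iota\le z)\le C/\sqrt n\quad\text{for all }z. \tag{3}$$
Summing over unit intervals shows that at most $C_1e^z/\sqrt n$ words have cost at most $z$. For a uniform codeword $\mathbf C$, the variable $Z=\iota(\mathbf C)-\ln|\mathcal C|-\ln(\sqrt n/C_1)$ therefore has $\Pr[Z\le z]\le e^z$. Hence $\mathbb EZ\ge-1$. ∎

## III. Finite-Precision AC-DMs

An AC-DM identifies its inputs with the multiples of $2^{-k}$ in $[0,1)$. Each prefix $\mathbf s$ has a half-open interval, which is partitioned among the extensions $\mathbf sa$. The empty prefix has the interval $[0,1)$. An input is mapped to the length-$n$ word whose interval contains it. As in [1], a nonzero width is stored as
$$y(\mathbf s)=\hat y(\mathbf s)\,2^{-L(\mathbf s)-w},\qquad 2^w\le\hat y(\mathbf s)<2^{w+1},$$
with integers $\hat y(\mathbf s)$ and $L(\mathbf s)$. One step writes $\hat y(\mathbf s)$ as a sum of $m$ non-negative integers and rescales each nonzero part by a power of two.

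**Definition 1 ($w$-bit AC-DM).** A *$w$-bit AC-DM* is any one-to-one scheme of this form. The splitting may depend arbitrarily on $n$ and $\mathbf s$. The least divergence of such a DM is $D_w(n,k)$, and $D_w(n)=\min_kD_w(n,k)$.

The rounding rule of [1], applied to any probability model, is one way to choose the splitting.

**Definition 2 (Short integers and admissible codebooks).** For an integer $K\ge1$, let
$$u(K)=\max\{1,2^{\lfloor\log_2K\rfloor-w}\}.$$
We call $K$ *short* if $u(K)$ divides $K$, or equivalently if the odd part of $K$ is less than $2^{w+1}$. A codebook is *admissible* if $u(N(\mathbf s))$ divides every $N(\mathbf sa)$ whenever $N(\mathbf s)>0$.

Every positive multiple of $u(K)$ that is at most $K$ is short. Admissibility is preserved when $w$ increases.

**Lemma 2 (Counts of an AC-DM).** All nonzero counts of a $w$-bit AC-DM are short. Conversely, every admissible codebook of size $2^k$ belongs to a $w$-bit AC-DM.

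*Proof.* The count $N(\mathbf s)$ is the number of input points in the interval of $\mathbf s$. If $2^ky(\mathbf s)\ge2^w$, then $2^ky(\mathbf s)$ is a short integer and equals $N(\mathbf s)$. Otherwise $N(\mathbf s)\le2^w$.

For the converse, set $y(\mathbf s)=2^{-k}N(\mathbf s)$. Admissibility makes the parts of each $\hat y(\mathbf s)$ integers. The final intervals have width $0$ or $2^{-k}$, so the map is one-to-one. ∎

The next lemma is the familiar first-order guarantee, in the spirit of [1], [4], [9]. We use it only to terminate codewords.

**Lemma 3 (First-order embedding).** If $\mathcal B\subseteq\mathcal A^t$ and $K\le|\mathcal B|(1+m\delta)^{-t}$ is short, then $\mathcal B$ contains an admissible codebook of size $K$. For $\mathcal B=\mathcal A^t$, one may use the most even admissible split at each step.

*Proof.* If $K<2^{w+1}$, any $K$ words will do. Otherwise $u=u(K)\le\delta K$. The numbers $b_a=|\mathcal B_a|(1+m\delta)^{-(t-1)}$ sum to at least $K+mu$. Hence $K$ is a sum of multiples $K_a\le b_a$ of $u$, and we apply induction on $t$. For $\mathcal B=\mathcal A^t$, all letters have the same upper limit, and the most even split minimizes the largest part. ∎

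## IV. Matchers with a Second-Order Loss

### A. The feedback matcher

Put $g_a=\iota(a)-H$, and fix a small $\rho_0>0$ and a large integer $t_0$. Consider a prefix with count $K$ and $t$ symbols left. The number of remaining bits is $\lfloor\log_2K\rfloor=k-L(\mathbf s)$, which the arithmetic coder already maintains. We use the model
$$\tilde p_a=p_a\Big(1+\frac{\hat\rho\,g_a}{\sigma^2}\Big),\qquad \hat\rho=\frac{\lfloor\log_2K\rfloor\ln2}{t}-H. \tag{4}$$
The rule has two phases.

1. While $t>t_0$ and $|\hat\rho|\le2\rho_0$, round the partial sums of $K\tilde p_a$ to the nearest multiples of $u(K)$. Their differences are the counts of the extensions.
2. Once this condition fails, finish the word with the most even admissible splits.

It suffices to evaluate (4) with error $O(\delta)$. No table grows with $n$. Each symbol takes $O(m)$ operations on numbers of $O(w+\log n)$ bits, apart from the usual carry propagation in the inverse DM.

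**Theorem 1 (Feedback matcher).** For suitable $\rho_0,t_0$, and all $w\ge w_0$ and $n\ge n_0$, the feedback matcher with $k=\lfloor nH/\ln2\rfloor$ is a one-to-one $w$-bit AC-DM. Its divergence satisfies
$$D(\mathcal C)\le\tfrac12\ln n+C\,(1+n4^{-w}).$$

*Proof.* See Appendix A. ∎

A rounding error changes both the divergence of the current symbol and the number of bits left for later symbols. The proof shows that under (4) these two effects cancel to first order. Taking $w$ large and using Lemma 1, we also recover
$$D^*(n)=\tfrac12\ln n+O(1). \tag{5}$$

### B. Rounding the optimal codebook

Slightly more precision removes the constant gap. The following is an existence result, and we claim no complexity bound for its splitting rule.

**Theorem 2 (Vanishing gap).** Let $n\ge n_0$ and $2^w\ge\sqrt n\ln n$. For every $k$ with $D^*(n,k)\le\ln n$,
$$D_w(n,k)\le D^*(n,k)+C\big(2^{-w}\sqrt n\ln n+1/n\big).$$
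By (5), this includes the optimal $k$.

*Proof.* See Appendix B. ∎

## V. Bounding the Loss from Below

If $P$ is not dyadic, then some $\log_2p_a$ is irrational. To see this, suppose that all of them have a common denominator $r$. Each $p_a$ is then a positive rational multiple of one of $1,2^{1/r},\dots,2^{(r-1)/r}$. These numbers are linearly independent over $\mathbb Q$, so $\sum_ap_a=1$ forces $P$ to be dyadic.

We call $P$ *Diophantine* if some letter has $\|j\log_2p_a\|\ge cj^{-C}$ for all integers $j\ge1$. Almost every $P$ is Diophantine. So is every non-dyadic $P$ with algebraic entries. Indeed, a nonzero integer combination of logarithms of fixed algebraic numbers, with coefficients at most $J\ge2$ in absolute value, has absolute value at least $J^{-C}$ [20, Ch. 3].

The converse needs only the following property of the codebook:
$$N(\mathbf sa_1)\text{ is zero or short whenever }N(\mathbf sa_2)>0. \tag{6}$$
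Every $w$-bit AC-DM satisfies (6), by Lemma 2. So do schemes with $(w+1)$-bit mantissas in which the subintervals may overshoot their parent, as in [9], [12]. There, the first subinterval is used in full whenever the second is used at all, and the proof of Lemma 2 applies to it.

**Theorem 3 (Converse for non-dyadic targets).** Let $P$ be non-dyadic. There is a function $G(w)=2^{o(w)}$, depending only on $P$, such that for all $n,w\ge1$, every nonempty codebook with property (6) has
$$D(\mathcal C)\ge\tfrac12\ln n-C+\frac{n4^{-w}}{G(w)}.$$
If $P$ is Diophantine, $G$ is bounded by a polynomial in $w$.

*Proof.* See Appendix C. ∎

Dyadic probabilities can be realized without rounding. A fixed-length DM must still deviate from them, and finite precision prevents very small deviations.

**Theorem 4 (Dyadic targets).** Let $P$ be dyadic and $n\ge n_0$. Then
$$c\sqrt n\,2^{-w}\le D_w(n)\le\tfrac12\ln n+C\big(1+\sqrt n\,2^{-w}\big).$$
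The lower bound holds for $w\ge1$ and the upper bound for $w\ge w_0$.

*Proof.* See Appendix D. ∎

## VI. Results

### A. The precision threshold

Theorems 1–4 and (5) give the following.

**Corollary 1 (Threshold).** Let $P$ be non-uniform, $w=w(n)\ge1$, and $n\to\infty$.

1. If $w\ge\frac12\log_2n$, the feedback matcher has divergence $D^*(n)+O(1)$.
2. If $w-\frac12\log_2n-\log_2\ln n\to\infty$, then $D_w(n)-D^*(n)\to0$.
3. If $w\le(\frac12-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$, then $D_w(n)/D^*(n)\to\infty$.

For dyadic or Diophantine $P$, the conclusion of 3 already holds when $w\le\frac12\log_2n-C\log_2\ln n$.

### B. Fixed precision

Corollary 1 of [1] shows that the CCDM, with the input length prescribed there, has normalized divergence above $\ln(1+2^{-w})$ nats. Dividing our bounds by $n$ answers the same question for the best AC-DM.

**Corollary 2 (Divergence floor).** Fix a non-uniform $P$ and $w\ge w_0$. Then $D_w(n)/n\to0$ if and only if $P$ is dyadic. For non-dyadic $P$,
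$$\frac{4^{-w}}{G(w)}\le\liminf_{n\to\infty}\frac{D_w(n)}n\le\limsup_{n\to\infty}\frac{D_w(n)}n\le C\,4^{-w}.$$

### C. Sphere shaping

Give the letters energies $E_a$, not all equal. Let $p_a\propto e^{-\beta E_a}$ with $\beta>0$ have entropy $R$ bits, and take $k=\lfloor nR\rfloor$. By (1), the mean block energy of a codebook exceeds that of the ideal sphere shaper by $(D(\mathcal C)-D^*(n,k))/\beta$.

Lemma 1 and Theorem 1 give $D^*(n,k)=\frac12\ln n+O(1)$. Hence, at the same rate as the sphere shaper, the feedback matcher has excess energy $O(1/n+4^{-w})$ per symbol. If $P$ is non-dyadic, every scheme with property (6) has excess energy at least $4^{-w}/(\beta G(w))-O(1/n)$ per symbol.

## VII. Conclusions

For every non-uniform target, AC-DMs reach the performance of the optimal DM at $(\frac12+o(1))\log_2n$ precision bits and not below. The saving comes from letting later symbols absorb earlier rounding errors. As a consequence, the codewords need not satisfy a hard composition or energy constraint. Our constants depend on $P$ and are not optimized. We do not know whether $G(w)$ in Theorem 3 can be replaced by a constant.

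## Appendix A: Proof of Theorem 1

We allow a general starting count, which is needed again in Appendix D.

**Lemma 4 (Cost of the feedback rule).** There are $\rho_0,t_0,w_0$ with the following property. Let $w\ge w_0$ and $T\ge t_0$. Let $K$ be short, and suppose $x=\ln K-TH$ satisfies $|x|\le4\rho_0T$. Started with count $K$ and $T$ symbols left, the feedback rule produces an admissible codebook with
$$D(\mathcal C)\le\tfrac12\ln T+C(1+x^2/T+T\delta^2).$$

*Proof.* We choose $\rho_0$ small, with $4\rho_0<\min\{H,\ln m-H\}$, and then $t_0$ and $w_0$ large. The constants in the expansions below do not depend on these choices.

At a prefix with count $K$ and $t$ symbols left, put
$$\rho=\frac{\ln K}{t}-H,\qquad\eta=\delta+\frac1t.$$
Since $\hat\rho=\rho+O(\eta)$, we may assume $|\hat\rho-\rho|\le\rho_0$.

*One step of phase 1.* Here $|\rho|\le3\rho_0$, so $K\ge t$ and $u(K)/K\le\eta$. The branching probabilities are therefore
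$$q_a=p_a(1+\rho g_a/\sigma^2)+z_a,\qquad z_a=O(\eta),\qquad\sum_az_a=0.$$
In particular, $q_a\ge p_a/2$. Put $\zeta=\sum_az_ag_a=O(\eta)$. Expanding the divergence to second order gives
$$\mathbb D(q\|P)=\frac{\rho^2}{2\sigma^2}+\frac{\rho\zeta}{\sigma^2}+O(|\rho|^3+\eta^2). \tag{7}$$

Draw the next letter $a$ from $q$. The new value of $\rho$ is
$$\rho'=\rho+\frac{Y}{t-1},\qquad Y=\ln\frac{q_a}{p_a}-g_a+\rho. \tag{8}$$
We have $Y=O(1)$. Since $\sum_aq_ag_a=\rho+\zeta$,
$$\mathbb EY=-\zeta+O(\rho^2+\eta^2),\qquad\mathbb EY^2=\sigma^2+O(|\rho|+\eta).$$
By (8), $(t-1)\rho'^2-t\rho^2=-\rho^2+2\rho Y+Y^2/(t-1)$. Take expectations, divide by $2\sigma^2$ and add (7). The terms in $\rho^2$ and $\rho\zeta$ cancel. Using $|\rho|/t\le|\rho|^3+t^{-3/2}$, we obtain
$$\mathbb D(q\|P)+\frac{\mathbb E[(t-1)\rho'^2]-t\rho^2}{2\sigma^2}\le\frac1{2(t-1)}+C_2\big(|\rho|^3+\delta^2+t^{-3/2}\big). \tag{9}$$

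Taylor's formula for $|\cdot|^3$ gives
$$\begin{aligned}\mathbb E[(t-1)|\rho'|^3]-t|\rho|^3&\le-|\rho|^3+O\big(\rho^4+\rho^2\eta+|\rho|/t+t^{-2}\big)\\&\le-\tfrac12|\rho|^3+O(\delta^2+t^{-3/2}).\end{aligned} \tag{10}$$
The second line uses the smallness of $\rho_0$ for the term $\rho^4$, and Young's inequality for $\rho^2\eta$ and $|\rho|/t$.

Choose $A\ge\max\{2C_2,\iota_{\max}/\rho_0^3\}$ and define
$$\Phi(t,\rho)=\frac{t\rho^2}{2\sigma^2}+At|\rho|^3.$$
Adding $A$ times (10) to (9) yields
$$\mathbb D(q\|P)+\mathbb E\,\Phi(t-1,\rho')\le\Phi(t,\rho)+\frac1{2(t-1)}+C(\delta^2+t^{-3/2}). \tag{11}$$

*Phase 2.* On every path, phase 2 begins with $|\rho|\le4\rho_0$. This holds by assumption at the start, and by (8) at any later time because $t_0$ is large. Thus
$$K\le e^{t(H+4\rho_0)}\le m^t(1+m\delta)^{-t}$$
for large $w_0$. Lemma 3 shows that the even splits complete an admissible codebook.

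This completion has divergence at most $t\iota_{\max}$. When phase 2 begins, either $t=t_0$ or $|\rho|>\rho_0$. In both cases, $t\iota_{\max}\le\Phi(t,\rho)+t_0\iota_{\max}$.

*Summation.* Applying (2) and (11) along a random codeword gives
$$D(\mathcal C)\le\Phi(T,x/T)+\tfrac12\ln T+C(1+T\delta^2).$$
Since $|x|\le4\rho_0T$, we have $\Phi(T,x/T)\le Cx^2/T$. ∎

For Theorem 1, take $T=n$ and $K=2^k$, so that $|x|\le\ln2$, and apply Lemma 2. ∎

## Appendix B: Proof of Theorem 2

We may assume $2^w\le n^2$. For larger $w$, the result for precision $\lfloor2\log_2n\rfloor$ gives a gap of $O(1/n)$. Throughout, $n$ is large.

Let $\mathcal C^*$ consist of the $2^k$ cheapest words, and let $\mu$ be their largest cost. Write $Q^*$, $N^*$ and $q^*$ for its uniform distribution, counts and branching probabilities. For a prefix $\mathbf s$, put $t=n-l(\mathbf s)$ and $\nu(\mathbf s)=\mu-\iota(\mathbf s)$. Then $\mathcal C^*_{\mathbf s}$ contains all suffixes of cost less than $\nu(\mathbf s)$ and none of greater cost.

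Fix $\varepsilon>0$ with $\iota_{\min}\le H-3\varepsilon$ and $H+3\varepsilon<\ln m$. Call $\mathbf s$ *good* if $|\nu(\mathbf s)-tH|\le2\varepsilon t$. Let $\ell=\lceil C_3\ln n\rceil$, where $C_3$ is sufficiently large.

**Lemma 5 (Most prefixes are good).** With $Q^*$-probability at least $1-n^{-3}$, all prefixes of a codeword that have $t\ge\ell$ are good.

*Proof.* Let $\bar P$ be the average letter distribution of $\mathcal C^*$. Subadditivity of entropy gives $n\,\mathbb D(\bar P\|P)\le D(\mathcal C^*)\le\ln n$. Pinsker's inequality and (1) then give
$$k\ln2=nH+O(\sqrt{n\ln n}).$$

Let $|z-k\ln2|\le\sqrt n$. Start with a composition within $O(1)$ of $nP$. By exchanging cheapest and most expensive letters $O(\sqrt{n\ln n})$ times, we reach a composition of cost $z+O(1)$. A type class of type $Q$ has probability at least
$$(n+1)^{-m}e^{-n\mathbb D(Q\|P)}, \tag{12}$$
which here is at least $n^{-C_4}$. The class thus has at least $e^{z-O(1)}n^{-C_4}$ words. For $z=k\ln2+(C_4+1)\ln n$ this exceeds $2^k$, so $\mu\le z+O(1)$. Consequently,
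$$e^\mu\le n^{C}2^k\qquad\text{and}\qquad Q^*\le n^CP^n.$$

If the codeword $\mathbf c=\mathbf{sv}$ has a prefix $\mathbf s$ that is not good, then $|\iota(\mathbf v)-tH|>\varepsilon t$ or $\iota(\mathbf c)<\mu-\varepsilon t$. The first event has $Q^*$-probability at most $2n^Ce^{-ct}$ by Hoeffding's inequality. The second has probability at most $2^{-k}e^{\mu-\varepsilon t}\le n^Ce^{-\varepsilon t}$. Sum over $t\ge\ell$. ∎

In particular, the empty prefix is good.

**Lemma 6 (Counts at a good prefix).** If $\mathbf s$ is good and $t\ge\ell$, then
$$2n^2\le N^*(\mathbf s)\le e^{t(H+2\varepsilon)},\qquad q^*(a|\mathbf s)\ge c\quad\text{for all }a.$$

*Proof.* The upper bound follows from $N^*(\mathbf s)\le e^{\nu(\mathbf s)}$. Put $\omega=\iota_{\max}-\iota_{\min}$. A suffix consisting of $\lfloor\varepsilon t/(2\omega)\rfloor$ arbitrary letters followed by cheapest letters has cost less than $\nu(\mathbf s)$. This gives the lower bound on the count.

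Fix $a$, and consider $\mathbf v\in\mathcal C^*_{\mathbf s}$. If $\iota(\mathbf v)<\nu(\mathbf s)-\omega$, then replacing its first letter by $a$ keeps it in $\mathcal C^*_{\mathbf s}$. There are therefore at most $mN^*(\mathbf sa)$ such suffixes.

Every other $\mathbf v$ has cost at least $t(\iota_{\min}+\varepsilon)-\omega$, so it has at least $ct$ non-cheapest letters after the first position. Fix an integer $r$ such that replacing any $r$ non-cheapest letters by a cheapest letter saves more than $\omega$. Replace the first letter of $\mathbf v$ by $a$, and make $r$ such replacements elsewhere. The cost strictly decreases, so the new suffix lies in $\mathcal C^*_{\mathbf s}$.

Each $\mathbf v$ yields at least $\binom{\lceil ct\rceil}{r}$ new suffixes, and each new suffix arises from at most $m^{r+1}\binom tr$ old ones. Hence $N^*(\mathbf s)\le CN^*(\mathbf sa)$. ∎

We now prove Theorem 2 by randomized rounding.

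*Rounding.* We define new counts $K(\mathbf s)$, starting from $2^k$. Put $M(\mathbf s)=K(\mathbf s)/N^*(\mathbf s)$. Stop at $\mathbf s$ if $t=\ell$, if $\mathbf s$ is not good, or if $M(\mathbf s)\notin[\frac12,2]$.

Otherwise $K(\mathbf s)\ge n^2\ge2^w$, so $u=u(K(\mathbf s))\le\delta K(\mathbf s)$. Draw $U_{\mathbf s}$ uniformly from $[0,1)$, independently for each prefix. Replace every partial sum $F$ of the numbers $K(\mathbf s)q^*(a|\mathbf s)$ by $u\lfloor F/u+U_{\mathbf s}\rfloor$, and take differences. This is an admissible split. Each $K(\mathbf sa)$ has conditional mean $K(\mathbf s)q^*(a|\mathbf s)$ and differs from it by less than $u$. It is positive by Lemma 6.

Follow a codeword drawn from $Q^*$, independently of the $U_{\mathbf s}$. Along this word, $M$ is a martingale that starts at $1$. Its increments satisfy
$$|M(\mathbf sa)-M(\mathbf s)|=\frac{|K(\mathbf sa)-K(\mathbf s)q^*(a|\mathbf s)|}{N^*(\mathbf sa)}\le C\delta.$$
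Its value $M_\tau$ at the stopping time thus obeys
$$M_\tau\le3,\qquad\mathbb E|M_\tau-1|\le C\delta\sqrt n. \tag{13}$$
Since $n\delta^2\le1/\ln^2n$, Azuma's inequality gives $\Pr[|M_\tau-1|>\frac12]\le2e^{-c\ln^2n}$. Together with Lemma 5, this shows that the probability of stopping with $t>\ell$ is at most $2n^{-3}$.

*Completion.* The parent of a stopped prefix $\mathbf s$ is good. Lemma 6 and (13) give
$$N^*(\mathbf s)\ge c/\delta,\qquad K(\mathbf s)\le3e^{(t+1)(H+2\varepsilon)},\qquad|\nu(\mathbf s)|\le Ct.$$
Hence $K^+=\lceil K(\mathbf s)(1+m\delta)^t\rceil\le m^t$. Choose a set of $K^+$ suffixes that contains $\mathcal C^*_{\mathbf s}$ or is contained in it. By Lemma 3, this set contains an admissible codebook $\mathcal C_{\mathbf s}$ of size $K(\mathbf s)$. These completions define an admissible codebook $\mathcal C$ of size $2^k$.

If $t=\ell$, the symmetric difference satisfies
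$$\begin{aligned}|\mathcal C_{\mathbf s}\triangle\mathcal C^*_{\mathbf s}|&\le|K(\mathbf s)-N^*(\mathbf s)|+2(K^+-K(\mathbf s))\\&\le N^*(\mathbf s)\big(|M(\mathbf s)-1|+C\ell\delta\big).\end{aligned}$$
If $t>\ell$, it has size at most $4N^*(\mathbf s)$.

Every word $\mathbf c$ that begins with $\mathbf s$ has $|\iota(\mathbf c)-\mu|\le Ct$. The two codebooks have equal size, so (1) gives
$$D(\mathcal C)-D(\mathcal C^*)\le2^{-k}\sum_{\mathbf c\in\mathcal C\triangle\mathcal C^*}|\iota(\mathbf c)-\mu|.$$
By (13), the right-hand side has expectation at most
$$C\ell(\delta\sqrt n+\ell\delta)+Cn\cdot n^{-3}\le C(\delta\sqrt n\ln n+1/n).$$
Some realization of the $U_{\mathbf s}$ meets this bound, and Lemma 2 turns it into a $w$-bit AC-DM. ∎

## Appendix C: Proof of Theorem 3

Fix a letter $a$ for which $\alpha=\log_2p_a$ is irrational. For an integer $d\ge1$, define
$$\kappa=\min_{1\le j\le d}\|j\alpha\|,\qquad\Lambda=2d\Big\lceil\frac{w+3}{\kappa}\Big\rceil,\qquad\varepsilon_0=\frac{2^{-w-w/d-12}}{d}.$$
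The constants below do not depend on $d$.

**Lemma 7 (Short integers cannot follow a geometric progression).** There are no real $\xi>0$ and short integers $y_0,\dots,y_\Lambda$ such that
$$y_j=\xi p_a^j(1+\varepsilon_j),\qquad|\varepsilon_j|\le\varepsilon_0\quad\text{for all }j.$$

*Proof.* Suppose they exist. Let $\operatorname{val}$ be the 2-adic valuation, and put
$$\beta_j=\log_2\xi+j\alpha,\qquad f_j=\operatorname{val}(y_j)-\beta_j.$$
The odd part of $y_j$ lies in $[1,2^{w+1})$, and $|\log_2y_j-\beta_j|<1$. Therefore
$$-w-2<f_j<1. \tag{14}$$

*An exact recurrence.* For $0\le i\le d$, let $e_i=\lceil-i\alpha\rceil$ and $r_i=2^{e_i}p_a^i\in[1,2)$. Put $Z=\lceil64\cdot2^{w/d}\rceil$. The $(Z+1)^{d+1}$ combinations of the $r_i$ with coefficients in $\{0,\dots,Z\}$ lie in $[0,2(d+1)Z]$. Subtracting the two closest gives integers $z_i$, not all zero, with $|z_i|\le Z$ and
$$\Big|\sum_iz_ir_i\Big|\le\frac{2(d+1)}{Z^d}\le2^{-w-4}.$$

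For $0\le j\le\Lambda-d$, consider the dyadic rational
$$S_j=\sum_{i=0}^dz_i2^{e_i}y_{j+i}.$$
It satisfies
$$2^{-\beta_j}|S_j|\le2^{-w-4}+2(d+1)Z\varepsilon_0<2^{-w-2}.$$
By (14) and $e_i+i\alpha\ge0$, every nonzero term of $S_j$ has valuation greater than $\beta_j-w-2$. A nonzero $S_j$ would thus have $|S_j|>2^{\beta_j-w-2}$. Hence $S_j=0$ for all these $j$.

*A descent.* For $z_i\ne0$, put $\phi_i=\operatorname{val}(z_i)+e_i+i\alpha$. The $i$-th term of $S_j$ has valuation $\beta_j+\phi_i+f_{j+i}$. Any two of the $\phi_i$ differ by at least $\kappa$. Let $i_0$ be the index of the smallest one.

Since $S_j=0$, some other nonzero term has valuation at most that of term $i_0$. Its index $i$ satisfies
$$f_{j+i}\le f_{j+i_0}-\kappa.$$
So for every $h\in[d,\Lambda-d]$ there is an $h'$ with $|h'-h|\le d$ and $f_{h'}\le f_h-\kappa$. Starting from $h=\Lambda/2$, we can take $\lceil(w+3)/\kappa\rceil$ such steps. They lower $f$ by at least $w+3$, which contradicts (14). ∎

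The counts along a run of the letter $a$ are natural candidates for the $y_j$, but long runs have exponentially small probability. We use words of nearly typical composition instead. Put $n_B=\Lambda^2+\Lambda+m+1$.

**Lemma 8 (Loss in a block).** Suppose (6) holds, $N(\mathbf s)>0$, and $l(\mathbf s)+n_B\le n$. Let $\Delta_{\mathbf s}$ be the divergence from $P^{n_B}$ of the conditional law of the $n_B$ symbols after $\mathbf s$. Then
$$\Delta_{\mathbf s}\ge c\,4^{-w-w/d}\Lambda^{-2m-2}.$$

*Proof.* For $0\le j\le\Lambda$, let $\mathcal T_j$ be the type class with $\lceil\Lambda^2p_b\rceil$ copies of each letter $b$ and $j$ additional copies of $a$. Its word length $n_j$ lies in $[\Lambda^2,n_B-1]$. Each letter count differs from $n_jp_b$ by at most $\Lambda+m$.

Bounding divergence by $\chi^2$-divergence shows that the exponent in (12), applied at length $n_j$, is $O(1)$. Thus every $\mathcal T_j$ has probability at least $\pi=c\Lambda^{-2m}$.

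Put $R(\mathbf v)=N(\mathbf{sv})/(N(\mathbf s)P(\mathbf v))$. Data processing and the inequality $\sum(\sqrt Q-\sqrt P)^2\le\mathbb D(Q\|P)$ give
$$\sum_{\mathbf v\in\mathcal T_j}P(\mathbf v)\sum_{b\in\{a_1,a_2\}}p_b\big(\sqrt{R(\mathbf vb)}-1\big)^2\le\Delta_{\mathbf s}.$$

Suppose that $\Delta_{\mathbf s}\le\pi p_{\min}\varepsilon_0^2/9$. Then each $\mathcal T_j$ contains a word $\mathbf v_j$ with $|\sqrt{R(\mathbf v_jb)}-1|\le\varepsilon_0/3$ for both $b=a_1$ and $b=a_2$. It follows that $|R(\mathbf v_jb)-1|\le\varepsilon_0$, so both extensions have positive counts. By (6), $y_j=N(\mathbf{sv}_ja_1)$ is short. Moreover,
$$y_j=\xi p_a^jR(\mathbf v_ja_1),\qquad\xi=N(\mathbf s)P(\mathbf v_0)p_{a_1}.$$
This contradicts Lemma 7. The claimed bound follows because $d\le\Lambda$. ∎

To prove Theorem 3, apply the chain rule to the first $\lfloor n/(2n_B)\rfloor$ blocks of length $n_B$ and to the remaining symbols. Lemma 8 bounds the contribution of each block. Given these blocks, the remainder is uniform on a codebook of length at least $n/2$, so Lemma 1 applies to it. Since $n_B=O(\Lambda^2)$,
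$$D(\mathcal C)\ge\tfrac12\ln n-C+c\,n\,4^{-w-w/d}\Lambda^{-2m-4}.$$
We may therefore take
$$G(w)=C\inf_{d\ge1}4^{w/d}\Lambda^{2m+4}.$$
For fixed $d$, $\Lambda$ grows linearly in $w$. Hence $\limsup_w w^{-1}\log_2G(w)\le2/d$ for every $d$, and $G(w)=2^{o(w)}$.

If $P$ is Diophantine, choose $a$ as in that definition and set $d=w$. Then $\Lambda$ and $G$ are polynomially bounded. ∎

## Appendix D: Proof of Theorem 4

*Upper bound.* Increase $w_0$ and $t_0$ so that $\delta\le p_{\min}$ and $t_0\ge1/p_{\min}$. Let
$$k=\lfloor nH/\ln2\rfloor,\qquad T=\min\{n,\lceil\sqrt n/\delta\rceil\}.$$
For large $n$ we have $T\ge t_0$. At a prefix with count $K$ and $t$ symbols left, put $x=\ln K-tH$.

While $t>T$ and $|x|\le\rho_0t$, split $K$ exactly according to $P$. Here $K$ is a power of two and $K\ge t$, so the split is admissible. These steps contribute no divergence. The increments of $x$ have mean zero and variance $\sigma^2$. Therefore $\mathbb Ex^2\le1+n\sigma^2$ when this stage ends.

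At that point, $t\ge T$ and $|x|\le4\rho_0t$, so Lemma 4 applies. If $t>T$, then $|x|>\rho_0t$ and hence $t\delta^2\le x^2/(\rho_0^2t)$. The total divergence is thus at most
$$\tfrac12\ln n+C(1+n/T+T\delta^2)\le\tfrac12\ln n+C(1+\delta\sqrt n).$$

*Lower bound.* Consider a $w$-bit AC-DM with divergence $D$ and output $\mathbf C$. Two short integers $y<y'$ are both multiples of $u(y)$, so $y'/y>1+\delta/2$. Because $P$ is dyadic, $N(\mathbf sa)/p_a$ is zero or short. Hence $q(a|\mathbf s)/p_a$ either equals $1$ or differs from $1$ by at least $\delta/4$. Pinsker's inequality and (2) give
$$D\ge c\delta V,\qquad V=\mathbb E\sum_{i=0}^{n-1}\sum_a\big|q(a|\mathbf C_1^i)-p_a\big|.$$

At each position, maximally couple the next output symbol with a sample from $P$. This produces $\mathbf A\sim P^n$ with $\mathbb E|\iota(\mathbf A)-\iota(\mathbf C)|\le CV$.

For large $n$, (3) implies $\mathbb E|\iota(\mathbf A)-k\ln2|\ge c\sqrt n$. On the other hand, $X=\iota(\mathbf C)-k\ln2$ has mean $D$ and satisfies $\Pr[X\le-z]\le e^{-z}$. Hence $\mathbb E|X|\le D+2$. The triangle inequality gives
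$$c\sqrt n\le D+2+CD/\delta,$$
and so $D\ge c\delta\sqrt n$ for $n\ge n_0$. ∎
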